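# The Exact Price of Exploring with Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct policy search explores by choosing a deterministic policy from a class and running it without action noise. Recent Bayesian optimization methods try to make this scale by using the observed trajectories as well as the returns. We determine how much any such method can gain in the worst case.

Consider a Lipschitz MDP with horizon $H$ and action dimension $p\ge2$, and a class of $2^D$ Lipschitz policies. Up to powers of $\log(1/\varepsilon)$, finding an $\varepsilon$-optimal member of the class takes
$$\varepsilon^{-2}\min\{2^D,\;D\,\varepsilon^{-e_H}\}$$
rollouts, where $e_{-1}=e_0=0$ and $e_{k+1}=(p+1)e_k-e_{k-1}+p$. Trajectories therefore reduce the dependence on $D$ from exponential to linear, for every class and in any state dimension. However, $e_H$ grows exponentially with the horizon, whereas action noise of amplitude $O(\varepsilon)$ replaces it by $pH$. In discounted problems, this separates a quasi-polynomial cost in $1/\varepsilon$ from a cost of $\exp(\varepsilon^{-c})$.

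## 1 Introduction

A learning agent can explore by perturbing its actions or by changing its policy between episodes. Bayesian Optimization (BO), evolution strategies and random search do the latter. This suits physical systems, because every episode is run by a controller from a class that the designer has approved.

These methods usually keep only the return of each episode, and they scale poorly with the number of parameters. Kallel et al. (2024) propose to keep deterministic exploration but to exploit the trajectories. Their algorithm, Augmented Bayesian Search (ABS), predicts the returns of untested policies from the trajectories of nearby ones. They support it with a bound for Lipschitz MDPs and with experiments. This leaves two questions. Can trajectories remove the curse of the parameter dimension from global policy search? Can they make deterministic exploration as efficient as stochastic exploration?

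We show that the first answer is yes and the second is no, by finding the minimax sample complexity. For a large class $\Pi$, both kinds of exploration cost about $\varepsilon^{-\kappa}\log|\Pi|$ episodes. With two-dimensional actions, the optimal exponents $\kappa$ are:

| Horizon | 1 | 2 | 3 | 4 | 5 | $H$ |
|---|---|---|---|---|---|---|
| Action noise | 4 | 6 | 8 | 10 | 12 | $2H+2$ |
| Deterministic rollouts | 4 | 10 | 26 | 68 | 178 | $2\,\mathrm{Fib}_{2H+1}$ |

The gap comes from confounding. Without noise, the low-order digits of an early action can identify the policy being run, and hence its future behavior. The environment can react only slightly to those digits. But it can aim that reaction at the rare trajectories on which the executed policy resembles the one being evaluated. Early actions must then be matched far more precisely than late ones, and this requirement compounds along the horizon.

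Our contributions are an estimator that controls this confounding for any policy class, and a construction showing that its exponent cannot be improved.

## 2 Preliminaries

### 2.1 Reinforcement learning

The state space $(\mathcal S,d)$ is a Polish metric space. The action space is $\mathcal A=[0,1]^p$ with the sup norm $|\cdot|$. An episode starts at $s_0\sim\iota$, follows $s_{t+1}\sim P_t(\cdot|s_t,a_t)$ for $0\le t<H$, and pays $r(s_H)\in[0,1]$. Running rewards are covered by appending their partial sum to the state.

A deterministic policy plays $a_t=\pi(s_t)$ and has return $J(\pi)=\mathbb E^\pi r(s_H)$. It may also depend on $t$, which we omit from the notation. Fix $L\ge2$.

**Assumption 2.1.** The function $r$ and every policy in $\Pi$ are $L$-Lipschitz, and
$$W_1\big(P_t(\cdot|s,a),P_t(\cdot|s',a')\big)\le L\big(d(s,s')+|a-a'|\big).$$

This is the Lipschitz model of Rachelson & Lagoudakis (2010). Kallel et al. (2024) state it with $W_2$, which implies the $W_1$ condition.

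### 2.2 Three Protocols for Policy Search

The learner knows $\mathcal S$ and $\Pi$, but not the MDP. It may be adaptive and randomized.

- **Black box (bb).** It runs a policy of $\Pi$ and observes $r(s_H)$.
- **Deterministic rollouts (det).** It runs a policy of $\Pi$ and observes the trajectory and $r(s_H)$. This is the protocol of ABS.
- **Action noise (noise).** It chooses actions freely and observes the trajectory and $r(s_H)$.

Let $n_\bullet(\varepsilon,D)$ be the least $n$ with the following property. For every $\mathcal S$ and every class with $|\Pi|\le2^D$, some learner uses $n$ episodes and outputs $\hat\pi\in\Pi$ with $\max_\Pi J-\mathbb EJ(\hat\pi)\le\varepsilon$ whenever Assumption 2.1 holds.

Finite classes also cover parametric ones, such as neural networks. Suppose a policy depends on $k$ bounded parameters in a Lipschitz way, uniformly in the state. Then a net with $D=O(k\log(1/\varepsilon))$ suffices.

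## 3 Trajectory-Aware Policy Search

### 3.1 On the Sample Complexity of Deterministic Exploration

Define
$$e_{-1}=e_0=0,\qquad e_{k+1}=(p+1)e_k-e_{k-1}+p .$$
By induction, $p+p^2+\dots+p^H\le e_H<(p+1)^H$. The notation $\widetilde\Theta$ hides factors $C\log^C(1/\varepsilon)$, with $C$ depending only on $(p,H,L)$.

**Theorem 3.1.** *Let $p\ge2$ and $H\ge1$. For all sufficiently small $\varepsilon$ and all integers $D\ge e_H$,*
$$n_{\rm det}=\widetilde\Theta\big(\varepsilon^{-2}\min\{2^D,\,D\varepsilon^{-e_H}\}\big).$$
*In comparison,*
$$n_{\rm noise}=\widetilde\Theta\big(\varepsilon^{-2}\min\{2^D,\,D\varepsilon^{-pH}\}\big),\qquad \Omega(2^D\varepsilon^{-2})\le n_{\rm bb}\le O(D2^D\varepsilon^{-2}).$$
*The rate of $n_{\rm noise}$ is attained by adding noise of amplitude $O(\varepsilon)$ to policies of $\Pi$.*

The bound on $n_{\rm det}$ is the main result. The two comparisons use standard arguments. In the worst case, trajectories are essentially useless until $D$ reaches about $e_H\log_2(1/\varepsilon)$. Beyond that point, the cost grows only linearly in $D$.

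The gap persists under the discounted stability condition of Kallel et al. (2024), however small the Lipschitz constants are.

**Corollary 3.2.** *Fix $p\ge2$, $\gamma\in(0,1)$ and $L_r,L_p,L_\pi>0$ with $\gamma L_p(1+L_\pi)<1$. Consider stationary discounted MDPs with $L_r$-Lipschitz rewards in $[0,1]$, $L_p$-Lipschitz transitions in $W_1$, and $L_\pi$-Lipschitz policies. There are $c,C>0$ such that, for all small $\varepsilon$:*

1. *With action noise, $D\exp(C\log^2(1/\varepsilon))$ episodes suffice for every class.*
2. *With deterministic rollouts, some class with $D\le\varepsilon^{-C}$ requires $\exp(\varepsilon^{-c})$ episodes.*

It also persists when transitions are Lipschitz in total variation.

**Theorem 3.3.** *Restrict $\mathcal S$ to countable spaces with the discrete metric, so that $W_1$ is total variation and every policy is Lipschitz. Then the statement about $n_{\rm det}$ in Theorem 3.1 holds with $e_H$ replaced by $p+p^2+\dots+p^H$.*

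### 3.2 Multiscale Return Estimator

Let $B\ge2$ be a power of two, eventually about $1/\varepsilon$. We write $x\lesssim y$ for $x\le C\log^C(2B)\,y$, with $C$ depending only on $(p,H,L)$. Both the upper and the lower bound use the resolutions
$$m_H=M_H=1,\quad m_t=B\,m_{t+1}M_{t+1}^{p-1},\quad M_t=m_tM_{t+1},\quad K_t=m_t^p,\quad N_t=M_t^p. \tag{1}$$
They satisfy
$$N_t=K_tN_{t+1},\qquad M_t=B\,m_{t+1}N_{t+1},\qquad N_0=B^{e_H}. \tag{2}$$
The last identity follows from $M_t=BM_{t+1}^{p+1}/M_{t+2}$, with $M_{H+1}=1$.

Write $\Pi=\{\pi_i\}$ and fix a **target** policy $\pi_j$. Given a step $t$, a state $s$ and a distribution $\nu$ on $\Pi$, let $\delta_i=|\pi_i(s)-\pi_j(s)|$. For each scale $\lambda\in\{1,2,4,\dots,B\}$, define
$$Z_\lambda=\sum_i\nu(i)e^{-m_t\delta_i/\lambda},\qquad \nu^\lambda(i)=\frac{\nu(i)e^{-m_t\delta_i/\lambda}}{Z_\lambda},$$
$$u_\lambda=\frac1{1+K_tZ_\lambda},\qquad b_\lambda=(1-u_\lambda)\prod_{\lambda'<\lambda}u_{\lambda'}.$$
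The distribution $\nu^\lambda$ favors policies within $\lambda/m_t$ of the target. The weights $b_\lambda$ softly select the finest scale that contains enough such policies.

Let $c_\lambda=(1+A\lambda/B)^{-1}$, where $A\lesssim1$ is given by Lemma A.1. Along an observed trajectory, set
$$w_H(\nu;i)=\nu(i),\qquad w_t(\nu;i)=\sum_\lambda c_\lambda b_\lambda\,w_{t+1}(\nu^\lambda;i),$$
with $b_\lambda$ and $\nu^\lambda$ evaluated at $(t,s_t,\nu)$. If the executed policy is $\pi_I$ with $I\sim\mu$, we estimate the loss $\ell_j=2-J(\pi_j)$ by
$$\hat\ell_j=\frac{w_0(\mu;I)}{\mu(I)}\,\big(2-r(s_H)\big). \tag{3}$$

**Theorem 3.4.** *For every $\mu$ with full support:*

1. *$0\le\hat\ell_j\lesssim N_0$ for every $j$.*
2. *$\mathbb E\hat\ell_j-\ell_j\lesssim1/B$ for every $j$.*
3. *$\sum_j\mu(j)(\ell_j-\mathbb E\hat\ell_j)\lesssim1/B$.*

The estimator is thus nearly optimistic for every policy, and accurate on average over the policies being played. This is what exponential weights requires.

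**Algorithm 1: Multiscale deterministic search**

1. Start with $\mu$ uniform on $\Pi$, and set $\alpha=\sqrt{D/(nN_0)}$.
2. In each of $n$ episodes, draw $I\sim\mu$ and roll out $\pi_I$. Compute (3) for every $j$, and update $\mu(j)\propto\mu(j)e^{-\alpha\hat\ell_j}$.
3. Output the policy used in a uniformly chosen episode.

## 4 Hiding the Best Policy: A Matching Construction

The hard instances use the resolutions (1), a signal size $0<\theta\le1/B$, and $Q$ contexts. Put $\theta_t=2^{t-H}\theta$. All linear algebra in this section is over $\mathbb F_2$.

### 4.1 Labels and Signals

A **label** $x\in\mathbb L_t=\mathbb F_2^{\log_2N_t}$ lists the first $\log_2M_t$ binary digits of each coordinate of a point $[x]\in\mathcal A$. All later digits are zero. For $t<H$, write $x=(x',x'')$. Here $x'$ holds the first $\log_2m_t$ digits of each coordinate, and $x''\in\mathbb L_{t+1}$ holds the rest.

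For independent uniform binary matrices $T_0,\dots,T_{H-1}$, define
$$f_t(x)=T_tx'+x''\in\mathbb L_{t+1},\qquad Y_0=\mathrm{Id}_{\mathbb L_0},\qquad Y_{t+1}=f_tY_t.$$
Let $\xi_t$ be the value of $x'$ whose only nonzero digit has place value $1/m_t$ in the first coordinate. Set
$$\chi_t(z)=\mathbf 1\{z'=0\}-\mathbf 1\{z'=\xi_t\},\qquad \sigma_H\equiv1,\qquad \sigma_t(z)=\chi_t(z)\,\sigma_{t+1}(f_tz).$$
Let $v_t=(\xi_t,T_t\xi_t)$. Since $f_t(z',\cdot)$ is a bijection, for $t<H$ we have
$$\sigma_t(0)=1,\qquad\sum_z|\sigma_t(z)|=2^{H-t},\qquad f_tv_t=0,\qquad\sigma_t(z+v_t)=-\sigma_t(z). \tag{4}$$

### 4.2 States, Policies and Transitions

A state consists of a **context** $q\in\{1,\dots,Q\}$, a **display** $Y$, and a binary **code**. The display is a matrix $\mathbb L_0\to\mathbb L_t$, padded with zero rows for the missing digits. We embed states in a unit cube with the sup norm, by writing $q$ in binary and multiplying each row of $Y$ by the place value of its digit.

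The policies are indexed by $i\in\mathbb L_0^Q$ and play
$$\pi_i(q,Y,\text{code})=[Yi_q].$$

The environment reads only the code, which encrypts a **latent state**. A latent state records the step $t$ and the context, and is of one of two kinds.

- A **live** state records $Y_t$ if $t<H$, and a reward bit $R$ if $t=H$.
- A **scripted** state records the future displays $Y_{t+1},\dots,Y_H$ and a reward bit $R$. It does not record the current display.

Pad the set of latent states to a power of two, and let $C_0$ be a large power of two. An instance is specified by a target $j\in\mathbb L_0^Q$ and a bijection $\Gamma$ from $\{\text{latent states}\}\times\{1,\dots,C_0\}$ to the codes. On entering a latent state, the environment draws a fresh uniform index and emits the corresponding code.

An episode starts in a live state with a uniform context and display $Y_0$. The context never changes, and the final reward is $R$. From a scripted state, the process follows the script whatever the actions are. Codes of terminal or padding latent states lead to a fixed state, and codes without a reward bit have $r=0$.

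Consider a live state at step $t<H$ and an action $[x]$ with $x\in\mathbb L_t$. Let $z=x+Y_tj_q$. The next-state law $P^x$ draws fresh $T_t,\dots,T_{H-1}$, displays $Y_{t+1}$, and tosses a fair coin.

- On heads, it enters the live state. If $t+1=H$, it draws $R$ with $\mathbb E[2R-1]=\theta$.
- On tails, it enters the scripted state $(Y_{t+2},\dots,Y_H,R)$, where
$$\mathbb E[2R-1\mid T_t,\dots,T_{H-1}]=\theta_{t+1}\,(\chi_t(z)-1)\,\sigma_{t+1}(f_tz). \tag{5}$$

The right side of (5) has absolute value at most $2\theta\le1$. Let $P^\circ$ be the same law with a fair bit in place of (5). A general action $a$ has next-state law
$$P^\circ+\sum_{x\in\mathbb L_t}\big(1-2M_t|a-[x]|\big)_+\,(P^x-P^\circ). \tag{6}$$
At most one coefficient is nonzero, so this is a probability measure.

**Theorem 4.1.** *The policies are $2$-Lipschitz. The reward and the transitions are $1$-Lipschitz in the state, and the transitions are $2\theta B$-Lipschitz in $a\in\mathbb R^p$. For $C_0$ large enough, every learner using at most $QN_0/(2^{H+3}\theta_0^2)$ deterministic rollouts has expected suboptimality at least $\theta_0/9$ on some instance $(j,\Gamma)$.*

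The correction (5) cancels the signal that a wrong policy would otherwise see. It is cheap in $W_1$ for two reasons. It is rarely nonzero, and its positive and negative parts lie close together.

## 5 Related Work

In **Bayesian Optimization**, Wilson et al. (2014) build kernels and mean functions from trajectories. Müller et al. (2021) and Nguyen et al. (2022) develop local black-box methods, which Kallel et al. (2024) augment with a critic. Our lower bound applies to every use of critics, models or kernels within the deterministic rollout protocol.

In **direct policy search**, Vemula et al. (2019) and Montenegro et al. (2024) compare parameter-space and action-space exploration through upper bounds for gradient methods. Theorem 3.1 compares the two for global search, over all algorithms. In imitation learning, Simchowitz et al. (2025) show a different cost of smooth deterministic policies, caused by compounding errors.

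For **agnostic policy learning**, importance sampling with $|\mathcal A|$ actions needs $O(|\mathcal A|^H\varepsilon^{-2}\log|\Pi|)$ episodes (Kearns et al., 1999). Jia et al. (2023) study when the structure of the class allows fewer. Hiding a latent state behind a random code is a known device from this literature (Sekhari et al., 2021; Jia et al., 2023).

The closest results concern **continuous actions and mediator feedback**. Krishnamurthy et al. (2020) combine EXP4 (Auer et al., 2002) with action smoothing, and our bound on $n_{\rm noise}$ is a direct multistep version of theirs. Kallus & Uehara (2020) evaluate deterministic targets with kernel weights, assuming that the behavior policy has a density bounded below. Metelli et al. (2021) and Eldowa et al. (2024) share data between policies through the overlap of their outcome distributions. Deterministic policies with continuous actions can have mutually singular trajectory laws, and those guarantees then scale with $|\Pi|$.

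Two further ingredients have precedents. The factor $1-u_\lambda$ resembles implicit exploration (Kocák et al., 2014). The chaining sum in Lemma A.1 is a weighted form of the classical $O(N^{1-1/p})$ bound on the length of a tree through $N$ points of a cube (Few, 1955).

## 6 Conclusion and Discussion

With trajectories, deterministic search finds a globally near-optimal member of any Lipschitz class at a cost linear in $\log|\Pi|$. The optimal accuracy exponent is nevertheless exponential in the horizon. This cost comes from never leaving the class. An $O(\varepsilon)$ offset at each step removes it, and the offsets can be drawn before the episode starts.

The lower bound is a worst case over classes, so it does not show that the linear policies of ABS are hard to search. It also uses stochastic transitions and the distance $W_1$. The exact exponents for $W_2$, for deterministic dynamics and for $p=1$ remain open. Finally, Algorithm 1 enumerates $\Pi$, so its guarantee concerns rollouts and not computation.

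## A Proofs

### A.1 Replacing the executed action by the target action

Fix $j$. For $U\subseteq\Pi$, define
$$F_t(\nu,s;U)=\sum_{i\in U}\mathbb E^{\pi_i}\big[w_t(\nu;i)\,(2-r(s_H))\,\big|\,s_t=s\big].$$
Then $\mathbb E\hat\ell_j=\int F_0(\mu,s;\Pi)\,\iota(ds)$. Moreover, $F_H(\nu,s;U)=\nu(U)(2-r(s))$ and
$$F_t(\nu,s;i)=\sum_\lambda c_\lambda b_\lambda\int F_{t+1}(\nu^\lambda,y;i)\,P_t(dy|s,\pi_i(s)). \tag{7}$$

**Lemma A.1.** *There is a number $1\le A\lesssim1$, depending only on $(p,H,L,B)$, such that for any constants $c_\lambda\in[0,1]$ and all $t<H$, $\nu$ and $s$,*
$$\Big|F_t(\nu,s;\Pi)-\sum_\lambda c_\lambda b_\lambda\int F_{t+1}(\nu^\lambda,y;\Pi)\,P_t(dy|s,\pi_j(s))\Big|\le\frac AB\Big(1+\sum_\lambda c_\lambda b_\lambda\lambda\Big). \tag{8}$$

*Proof.* **Step 1: Size and stability of the weights.** We have $\sum_\lambda b_\lambda\le1$. Since $b_\lambda\le1-u_\lambda\le K_tZ_\lambda$,
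$$b_\lambda\nu^\lambda(i)\le K_t\,\nu(i)\,e^{-m_t\delta_i/\lambda}. \tag{9}$$
There are $\lesssim1$ scales, so backward induction gives
$$w_t(\nu;i)\lesssim N_t\nu(i),\qquad F_t(\nu,s;U)\lesssim N_t\nu(U). \tag{10}$$

Suppose that each $\nu(i)$ and each $e^{-m_t\delta_i/\lambda}$ changes by a factor in $[e^{-x},e^x]$. Then the logarithms of $Z_\lambda$, $u_\lambda$, $1-u_\lambda$ and $\nu^\lambda(i)$ change by at most $4x$. Hence $\log b_\lambda$ changes by $\lesssim x$. By backward induction, $w_t(\nu;i)$ changes by a factor in $[e^{-x'},e^{x'}]$ with $x'\lesssim x$.

We now prove (8) by backward induction on $t<H$, together with
$$F_t(\nu,s;\Pi)\lesssim1, \tag{11}$$
$$\operatorname{Lip}F_t(\nu,\cdot\,;U)\lesssim m_t\min\{1,N_t\nu(U)\}+m_{t+1}N_{t+1}\min\{1,K_t\nu(U)\}. \tag{12}$$
At step $H$ we have $F_H\le2$ and $\operatorname{Lip}F_H(\nu,\cdot\,;U)\le L\nu(U)$.

**Step 2: Chaining over actions.** By (7), the difference in (8) equals $\sum_\lambda c_\lambda b_\lambda\sum_iE_{\lambda,i}$, where
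$$E_{\lambda,i}=\int F_{t+1}(\nu^\lambda,y;i)\,\big[P_t(dy|s,\pi_i(s))-P_t(dy|s,\pi_j(s))\big].$$
Fix $\lambda$ and let $\rho=(\lambda/m_t)\log(BN_0)$. By (9) and (10), distant policies contribute
$$b_\lambda\sum_{i:\,\delta_i>\rho}|E_{\lambda,i}|\lesssim \frac{K_tN_{t+1}}{BN_0}\le\frac1B.$$

The remaining actions lie in the cube $\pi_j(s)+[-\rho,\rho]^p$. Its dyadic subcubes of generation $l$ induce nested partitions $\mathcal P_l$ of the remaining policies, with $|\mathcal P_l|\le2^{lp}$. Represent the root cell by $\pi_j(s)$, and every other cell by the action of one of its members. The representatives of a generation-$l$ cell and its parent differ by at most $4\rho2^{-l}$.

Since $\Pi$ is finite, all members of a cell play the same action once $l$ is large. Telescoping along the tree and applying Assumption 2.1 gives
$$\Big|\sum_{i:\,\delta_i\le\rho}E_{\lambda,i}\Big|\le4L\rho\sum_{l\ge1}2^{-l}\sum_{U\in\mathcal P_l}\operatorname{Lip}F_{t+1}(\nu^\lambda,\cdot\,;U). \tag{13}$$
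For $X\ge1$ and $p\ge2$, splitting the following sum at $2^l=X^{1/p}$ gives
$$\sum_{l\ge1}2^{-l}\sum_{U\in\mathcal P_l}\min\{1,X\nu^\lambda(U)\}\le\sum_{l\ge1}2^{-l}\min\{2^{lp},X\}\le4X^{1-1/p}.$$
If $t<H-1$, we apply this to (12) at step $t+1$. The double sum in (13) is then
$$\lesssim m_{t+1}M_{t+1}^{p-1}+m_{t+2}N_{t+2}\,m_{t+1}^{p-1}\le2m_{t+1}M_{t+1}^{p-1}=\frac{2m_t}{B}.$$
Here we used $m_{t+2}N_{t+2}\le M_{t+1}$ from (2), together with $m_{t+1}\le M_{t+1}$ and $p\ge2$. If $t=H-1$, the double sum is at most $L=Lm_t/B$.

In both cases, (13) is $\lesssim\lambda/B$. This proves (8) at step $t$. Since $\lambda\le B$ and $\sum_\lambda b_\lambda\le1$, it also proves (11).

**Step 3: Lipschitzness in the state.** Let $\Delta=d(s,s')$. By (10) and (11), $F_t(\nu,\cdot\,;U)\lesssim\min\{1,N_t\nu(U)\}$. We change $s$ to $s'$ in (7) in two stages.

First change it in $b_\lambda$ and $\nu^\lambda$, keeping the kernels fixed. Each $\delta_i$ moves by at most $2L\Delta$. By Step 1, $F_t(\nu,s;U)$ changes by a factor in $[e^{-x'},e^{x'}]$ with $x'\lesssim m_t\Delta$. If $x'>1$, the uniform bound on $F_t$ already gives the required estimate for the pair $s,s'$. Otherwise this stage contributes $\lesssim m_t\Delta\min\{1,N_t\nu(U)\}$.

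Next change it in the kernels. Each kernel moves by at most $L(1+L)\Delta$ in $W_1$. The induction hypothesis and $m_{t+2}\le m_{t+1}$ give
$$\operatorname{Lip}F_{t+1}(\nu^\lambda,\cdot\,;i)\lesssim m_{t+1}N_{t+1}\nu^\lambda(i),$$
which also holds when $t+1=H$. By (9), $\sum_\lambda b_\lambda\nu^\lambda(U)\lesssim\min\{1,K_t\nu(U)\}$. This stage therefore contributes the second term of (12), and the induction is complete. ∎

### A.2 Coarse scales are rarely needed

Fix $t<H$ and scales $\lambda_0,\dots,\lambda_t$. For a target $j$, define $\nu_0=\mu$ and $\nu_{k+1}=\nu_k^{\lambda_k}$, evaluated at $(k,s_k)$.

**Lemma A.2.** $\sum_j\mu(j)\,\mathbb E^{\pi_j}\big[u_{\lambda_t}(t,s_t,\nu_t)\big]\lesssim1/\lambda_t$.

*Proof.* Let $\rho_k=\lambda_k/m_k\le1$. The integrand is $u=(1+K_tG_t/G_{t-1})^{-1}$, where $G_{-1}=1$ and
$$G_t=\sum_i\mu(i)\exp\Big(-\sum_{k\le t}|\pi_i(s_k)-\pi_j(s_k)|/\rho_k\Big).$$

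**Step 1: Rounding the actions.** Compare $\pi_j$ with the process that rounds its action at step $k$ to the nearest point of $\mathcal G_k=\rho_k\mathbb Z^p\cap\mathcal A$, using a fixed rule for ties. Couple the initial states exactly and each transition optimally. Then
$$\mathbb Ed(s_{k+1},\tilde s_{k+1})\le L(1+L)\,\mathbb Ed(s_k,\tilde s_k)+L\rho_k,$$
so $\mathbb Ed(s_k,\tilde s_k)\lesssim B/m_{k-1}$ for $k\ge1$.

The function $\log(G_t/G_{t-1})$ is $4Lm_k$-Lipschitz in $s_k$, and hence so is $u$. By (1), $m_{k-1}\ge B^2m_k$ for $1\le k<H$. Rounding therefore changes $\mathbb Eu$ by $\lesssim1/B\le1/\lambda_t$.

**Step 2: Counting in the rounded process.** For $a\in\prod_{k\le t}\mathcal G_k$, let $P^a$ be the law of $s=(s_0,\dots,s_t)$ under the open-loop actions $a$. Let $U(s,a)$ be the set of policies whose rounded actions along $s$ equal $a$. When $j\sim\mu$, the joint law of $(j,a,s)$ is $\mu(j)\mathbf 1\{j\in U(s,a)\}P^a(ds)$.

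For $j\in U(s,a)$, we have
$$G_t\ge e^{-H}\mu(U(s,a)),\qquad G_{t-1}\le e^H\sum_i\mu(i)\prod_{k<t}e^{-|\pi_i(s_k)-a_k|/\rho_k}.$$
Summing over $j$ cancels the factor $\mu(U(s,a))$, so
$$\mathbb E\frac{G_{t-1}}{G_t}\le e^{2H}\sum_i\mu(i)\sum_a\int\prod_{k<t}e^{-|\pi_i(s_k)-a_k|/\rho_k}\,P^a(ds).$$
Sum over $a_t$, integrate $s_t$, sum over $a_{t-1}$, and continue backward. The first sum gives $|\mathcal G_t|\le(2/\rho_t)^p$. Each later sum is at most $\sum_{z\in\mathbb Z^p}e^{1-|z|}$, a constant. Thus $\mathbb Eu\lesssim\rho_t^{-p}/K_t=\lambda_t^{-p}$ in the rounded process. ∎

### A.3 Proof of Theorem 3.4

**Part 1** follows from (10).

**Part 2: Optimism.** Let $V_t(s)=\mathbb E^{\pi_j}[2-r(s_H)\mid s_t=s]\in[1,2]$. For every $v\ge1$, our choice of $c_\lambda$ gives $c_\lambda(v+A\lambda/B)\le v$. Backward induction in (8) therefore yields
$$F_t(\nu,s;\Pi)\le V_t(s)+(H-t)A/B.$$

**Part 3: Average accuracy.** Let $\Delta_t(\nu,s)=(V_t(s)-F_t(\nu,s;\Pi))_+$, so that $\Delta_H=0$. Let $\Phi_t=1+\sum_\lambda\lambda u_\lambda$, evaluated at $(t,s,\nu)$. We have
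$$1-\sum_\lambda b_\lambda\le u_B\le\frac{\Phi_t}{B},\qquad\sum_\lambda\lambda b_\lambda\le2\Phi_t,\qquad1-c_\lambda\le \frac{A\lambda}{B}.$$
The middle inequality uses $b_\lambda\le u_{\lambda/2}$ for $\lambda>1$. By (8),
$$\Delta_t(\nu,s)\le2\Big(1-\sum_\lambda c_\lambda b_\lambda\Big)+\frac AB\Big(1+\sum_\lambda\lambda b_\lambda\Big)+\sum_\lambda\int\Delta_{t+1}(\nu^\lambda,y)\,P_t(dy|s,\pi_j(s)).$$
The first two terms total at most $9A\Phi_t/B$. Unrolling gives
$$\ell_j-\mathbb E\hat\ell_j\le\frac{9A}{B}\sum_{t<H}\ \sum_{\lambda_0,\dots,\lambda_{t-1}}\mathbb E^{\pi_j}\Phi_t .$$
There are $\lesssim1$ terms. By Lemma A.2, each has $\mu$-average $\lesssim1$. ∎

### A.4 A testing lemma

The next lemma is the usual bandit change-of-measure argument (Auer et al., 2002), applied to each context.

**Lemma A.3.** *Let $j_1,\dots,j_Q$ be independent and uniform on a set of size $N$, and let $\vartheta\le1/2$. Suppose the following.*

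- *Each episode reveals a uniform context $q$, and then observations whose conditional law does not depend on $j$.*
- *It ends with a bit $R$ such that $2R-1$ has conditional mean $\vartheta\sigma(j_q)$. The function $\sigma$ takes values in $[-1,1]$, is determined by the learner's choices and observations, and satisfies $\sum_x\sigma(x)^2\le k$.*
- *Each policy has return $\frac12+\frac{\vartheta}{2Q}\sum_q\tau_q(j_q)$. The functions $\tau_q$ depend only on the policy, take values in $[-1,1]$, and have average at most $1/4$. The optimal return is $(1+\vartheta)/2$.*

*After $n\le QN/(8k\vartheta^2)$ episodes, the expected suboptimality is at least $\vartheta/8$.*

*Proof.* Fix $q$ and the other coordinates of $j$. Let $\mathbb P_x$ be the law of the experiment when $j_q=x$. Let $\mathbb P_\circ$ be the law when the bits in context $q$ are fair.

For $|y|\le1/2$, we have $\mathrm{kl}(\frac12,\frac{1+y}2)\le y^2$. The chain rule gives
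$$\frac1N\sum_x\mathrm{KL}(\mathbb P_\circ\|\mathbb P_x)\le\frac{nk\vartheta^2}{QN}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The output policy thus satisfies $\frac1N\sum_x\mathbb E_x\tau_q(x)\le\frac14+2\cdot\frac14=\frac34$. Summing over $q$ proves the claim. ∎

### A.5 Proof of Theorem 4.1

**Step 1: Lipschitzness in the state.** The reward and the transitions depend on the state only through its code. Distinct codes are at distance $1$, which is the diameter of the state space. So both are $1$-Lipschitz.

Distinct contexts are also at distance $1$. Within one context, let $h$ be the largest place value of a row on which two displays differ. The states are at distance at least $h$, and the actions of any policy differ by at most $2h$.

**Step 2: Lipschitzness in the action.** Only live states matter. We claim that
$$W_1(P^x,P^\circ)\le\frac{\theta}{2m_{t+1}N_{t+1}}=\frac{\theta B}{2M_t}. \tag{14}$$
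If $z'=0$, then $P^x=P^\circ$. Assume $z'\ne0$, and let $\psi$ be $1$-Lipschitz.

Average $\psi$ over the codes of the scripted state $(Y_{t+2},\dots,Y_H,R)$, with display $Y_{t+1}$. Let $\Psi$ be the difference between these averages for $R=1$ and $R=0$. Then $|\Psi|\le1$, and $\Psi$ is $2$-Lipschitz in $Y_{t+1}$ when the later displays are fixed. By (5),
$$\Big|\int\psi\,d(P^x-P^\circ)\Big|\le\frac{\theta_{t+1}}2\,\big|\mathbb E[\sigma_{t+1}(f_tz)\Psi]\big|.$$
Since $z'\neq0$, the label $f_tz$ is uniform and independent of $\sigma_{t+1}$. By (4),
$$\theta_{t+1}\,\mathbb E|\sigma_{t+1}(f_tz)|=\theta/N_{t+1}. \tag{15}$$
By Kantorovich duality, this proves (14) for $t=H-1$.

For $t<H-1$, choose a linear form $\varphi$ with $\varphi(z')=1$. Consider the measure-preserving involution $T_t\mapsto T_t+v_{t+1}\varphi$, with the later matrices fixed. It has three effects.

- It adds $v_{t+1}$ to $f_tz$, and so flips the sign of $\sigma_{t+1}(f_tz)$.
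- It fixes $Y_{t+2},\dots,Y_H$, because $f_{t+1}v_{t+1}=0$.
- It changes $Y_{t+1}$ only in rows of place value at most $1/m_{t+1}$.

Averaging each outcome with its image gives
$$\big|\mathbb E[\sigma_{t+1}(f_tz)\Psi]\big|\le\mathbb E|\sigma_{t+1}(f_tz)|\,/\,m_{t+1}.$$
With (15), this proves (14).

When $a$ changes to $a'$, at most two coefficients in (6) change, each by at most $2M_t|a-a'|$. The transitions are therefore $2\theta B$-Lipschitz in the action.

**Step 3: What a rollout reveals.** Run $\pi_i$ from a live state at step $t$, so that $z=Y_t(i_q+j_q)$. The maps $Y_k$ are surjective, so the later displays determine matrices $T_t,\dots,T_{H-1}$.

We claim that these matrices are independent and uniform, and that given them $2R-1$ has mean $\theta_t\sigma_t(z)$. This follows by backward induction, starting from the mean $\theta$ on entering a live state at step $H$. The matrices are uniform for either outcome of the coin, so the coin remains fair given them. The conditional mean is
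$$\tfrac12\theta_{t+1}\sigma_{t+1}(f_tz)+\tfrac12\theta_{t+1}(\chi_t(z)-1)\sigma_{t+1}(f_tz)=\theta_t\sigma_t(z).$$

Take $j$ uniform and withhold the codes from the learner. By (4), Lemma A.3 applies with
$$\vartheta=\theta_0,\quad N=N_0,\quad k=2^H,\quad\sigma(x)=\sigma_0(i_q+x),\quad\tau_q(x)=\mathbb E\sigma_0(i_q+x).$$
Indeed, $\tau_q$ has average zero and $\tau_q(i_q)=1$. The expected suboptimality is at least $\theta_0/8$.

**Step 4: The codes do not help.** Take $\Gamma$ uniform and reveal it as needed. Returns do not depend on $\Gamma$. In $n$ episodes, $n'=n(H+1)$ codes are emitted.

As long as the random indices are distinct, each new code is uniform among the unused codes. The experiment can therefore be coupled with one in which the codes are independent uniform noise. The coupling fails only if an index or an independent code repeats, which has probability at most $n'^2/C_0$.

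Choose $C_0\ge72n'^2/\theta_0$ for the largest allowed $n$. The expected suboptimality is then at least $\theta_0/8-\theta_0/72=\theta_0/9$ on average over $(j,\Gamma)$, and hence for some instance. ∎

### A.6 Proof of Theorem 3.1

**Part 1: Upper bounds.** Running each policy $O(D/\varepsilon^2)$ times works in all three protocols. If either minimum in the theorem equals $2^D$, then $D=O(\log(1/\varepsilon))$, and this bound suffices.

Otherwise, we use the standard exponential weights inequality. For nonnegative losses and any index $*$,
$$\sum_{k=1}^n\big(\langle\mu_k,\hat\ell^{k}\rangle-\hat\ell^{k}_*\big)\le\frac{\log|\Pi|}\alpha+\frac\alpha2\sum_{k=1}^n\langle\mu_k,(\hat\ell^{k})^2\rangle. \tag{16}$$
Theorem 3.4 holds conditionally on the past, and its first two parts give $\mathbb E\hat\ell_j^2\lesssim N_0$. Taking expectations in (16), Algorithm 1 satisfies
$$\max_\Pi J-\mathbb EJ(\hat\pi)\lesssim\frac1B+\sqrt{\frac{DB^{e_H}}n}.$$
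Choosing $B=\widetilde\Theta(1/\varepsilon)$ proves the upper bound on $n_{\rm det}$.

For $n_{\rm noise}$, add independent uniform noise on $[-h,h]^p$ to each action, and clip to $\mathcal A$. The coupling in Lemma A.2 shows that returns change by $O(h)$. Let $\bar a_t$ be the unclipped actions, and define
$$k_i=\prod_t(2h)^{-p}\,\mathbf 1\{|\bar a_t-\pi_i(s_t)|\le h\},\qquad\hat\ell_j=\frac{k_j\,(2-r(s_H))}{\sum_i\mu(i)k_i}.$$
The $k_i$ are densities of the trajectory laws with respect to a common measure of mass $(1+2h)^{pH}$. So $\hat\ell_j$ is unbiased for the noisy policy, and
$$\sum_j\mu(j)\,\mathbb E\hat\ell_j^2\le4\int\max_jk_j\le4\Big(\frac{1+2h}{2h}\Big)^{pH}. \tag{17}$$
Apply (16) with $h=\Theta(\varepsilon)$ and the optimal $\alpha$.

**Part 2: Lower bound for deterministic rollouts.** Apply Theorem 4.1 with $\theta_0=10\varepsilon$. Let $B$ be the largest power of two with $B\le1/\theta$ and $B^{e_H}\le2^D$. Let $Q=\lfloor D/\log_2N_0\rfloor\ge1$. Then $|\Pi|\le2^D$, and Assumption 2.1 holds.

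By maximality of $B$, either $N_0>2^{D-e_H}$ or $B>1/(2\theta)$. Also, $Q\ge D/(2e_H\log_2(1/\theta))$. Hence $QN_0=\widetilde\Omega(\min\{2^D,D\varepsilon^{-e_H}\})$, as required.

**Part 3: The other lower bounds.** Use Lemma A.3 with $\vartheta=10\varepsilon$ and $k=1$.

For the black box, use the discrete metric. Draw $s_0$ uniformly from $\mathbb F_2^D$, and let $\pi_i$ play the bit $\langle i,s_0\rangle$ in every coordinate. If the first action has first coordinate $a$, the process moves to an absorbing reward bit with
$$\mathbb E[2R-1]=\vartheta\,\big(1-2|a-\langle j,s_0\rangle|\big).$$
With $s_0$ unobserved, this mean is $\vartheta\mathbf 1\{i=j\}$. So the lemma applies with $Q=1$ and $N=2^D$.

For action noise, let the state record a uniform context and the past actions. Let $G$ be the largest integer with $G\le1/(2\vartheta)$ and $G^{pH}\le2^D$. Take a grid of $N=G^{pH}$ action sequences with spacing $1/G$, and $Q=\lfloor D/\log_2N\rfloor$ contexts. A policy assigns a grid sequence to each context. The last transition draws $R$ with
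$$\mathbb E[2R-1]=\big(\vartheta-|(a_0,\dots,a_{H-1})-j_q|\big)_+ .$$
This MDP is Lipschitz, and each action sequence gives a nonzero mean for at most one value of $j_q$. The lemma applies, with $QN=\widetilde\Omega(\min\{2^D,D\varepsilon^{-pH}\})$. ∎

### A.7 Proof of Corollary 3.2

**Part 1.** Under the stated condition, $Q^\pi$ is Lipschitz with constant $L_Q=L_r/(1-\gamma L_p(1+L_\pi))$ (Rachelson & Lagoudakis, 2010). By the performance difference lemma, noise of amplitude $h$ changes a return by at most $L_Qh/(1-\gamma)$. Take $h=\Theta(\varepsilon)$, truncate episodes at $H=O(\log(1/\varepsilon))$, and rescale returns by $1-\gamma$. The claim follows from (16) and (17).

**Part 2.** Let $\beta=\frac12\min\{1,L_r,L_p,L_\pi\}$ and $\zeta=\beta^{H+1}$. Take the instances of Section 4 with $B=2$, $Q=1$ and $\theta=\beta\zeta/2$.

Represent a state $s$ at step $t$ by $\beta^t(1,s)$. After step $H$, the process is absorbed at the origin, where all policies play $0$. Elsewhere, policies play $\zeta\pi_i(s)$ and transitions read the action as $a/\zeta$. The reward is $\zeta r(s)$ at step $H$ and zero otherwise.

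States at steps $t<t'$ are at distance at least $\beta^t/2$, and their successors are at distance at most $\beta^{t+1}$. Combined with Theorem 4.1, this gives the following Lipschitz constants:

- $2\beta$ for transitions in the state;
- $4\theta/\zeta=2\beta$ for transitions in the action;
- $2\zeta/\beta^H=2\beta$ for policies and rewards.

The MDP is thus stationary and admissible, and its trajectories carry the same information as before.

Since $2^{H+3}\theta_0^2\le1$, Theorem 4.1 applies to $N_0=2^{e_H}$ rollouts. They leave suboptimality at least $\gamma^H\zeta\theta_0/9\ge e^{-C'H}$, with $C'$ independent of $H$. Choose the largest $H$ with $e^{-C'H}>\varepsilon$. The claim follows from $D=e_H$ and $2^H\le e_H\le(p+1)^H$. ∎

### A.8 Proof of Theorem 3.3

In (1), use $m_t=BM_{t+1}^{p-1}$ instead. Then $M_t=BN_{t+1}$ and $N_0=B^{p+\dots+p^H}$. The recursion was used in three places.

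1. **Lemma A.1.** In the discrete metric, the Lipschitz constant of a nonnegative function is at most its supremum. So (10) and (11) replace (12) by $\operatorname{Lip}F_t(\nu,\cdot\,;U)\lesssim\min\{1,N_t\nu(U)\}$. The double sum in (13) is then $\lesssim M_{t+1}^{p-1}=m_t/B$, as before.
2. **Lemma A.2.** The function $u\in[0,1]$ is $1$-Lipschitz in each state. Since $m_{k-1}\ge B^2$ for $1\le k<H$, rounding still costs $\lesssim1/B$.
3. **Inequality (14).** Omit the involution. The bound $|\Psi|\le1$ and (15) give $W_1(P^x,P^\circ)\le\theta/(2N_{t+1})=\theta B/(2M_t)$.

Lipschitzness in the state is automatic in the discrete metric, and the remaining arguments are unchanged. ∎
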